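# Worst-Case Error of Multiple Testing with a Random Number of Mined Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanhijärvi, Puolamäki and Garriga test mined patterns by comparing them with the patterns mined from randomized data, and then correcting for the observed number of patterns. Their guarantee assumes the so-called minP-property, and they conjecture that it extends to the Benjamini–Yekutieli test. We determine how far this approach can be taken when all null hypotheses are true. With at most $K$ patterns and unlimited randomizations, the worst-case error of the level-$\alpha$ Holm test is exactly $\min\{1,\alpha H_K\}$ for their sample-based $p$-values, where $H_K$ is the harmonic number. For their pool-based $p$-values it is exactly $\min\{1,\alpha K/(1+\alpha(K-H_K))\}$. The conjecture is false. Under the minP-property the false discovery rate can be inflated by factors of order $\ln\ln K$ and $\sqrt K/\ln K$, respectively, and these orders are tight until the rate becomes of order one. Failure also occurs in frequent itemset mining, at fixed minimum support, on a large uniformly random square matrix with half-full columns. With $n$ randomizations and frequency as the statistic, the pool-based test declares every pair of columns significant with probability at least $n/(n+1)-o(1)$.

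## 1 Introduction

A data mining algorithm returns patterns even when its input is noise. Randomization is a common safeguard: the algorithm is rerun on datasets drawn from a null distribution, and the original patterns are compared with those found there. Since many patterns are tested, the comparison must be corrected for multiplicity.

Classical corrections fix the number of hypotheses in advance. In pattern discovery this would be the number of all possible patterns, which is often exponentially large. Hanhijärvi, Puolamäki and Garriga [12], henceforth HPG, proposed to correct only for the number of patterns actually output. They defined two empirical $p$-values for this purpose and combined them with Holm's test [13].

The number of hypotheses is then random, and it may depend on the test statistics. HPG handle this with an assumption, the *minP-property*, which they prove when the output size is constant. They give one artificial violation, with error $29/45$ at level $3/5$, and argue from experiments that the assumption is mild. They also conjecture that replacing Holm's test by the Benjamini–Yekutieli (BY) test [4] controls the false discovery rate (FDR).

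Our contribution is to find the limits of this approach under the complete null hypothesis. With unlimited randomizations, we compute the exact worst-case error without the minP-property. In the same setting we disprove the conjecture, find the order of its failure, and characterize the step-up tests that are always valid for sample-based $p$-values. We also show that the minP-property can fail completely for frequent itemsets of a random matrix. For pool-based $p$-values this happens with frequency as the statistic, and for sample-based $p$-values it happens when maximal itemsets are scored by their size.

Section 2 defines the problem. Section 3 states the results, and Section 4 proves them. Section 5 discusses related work, Section 6 gives numerical values, and Section 7 concludes.

## 2 Formal problem statement

An algorithm $A$ maps a dataset $D$ to a nonempty subset $A(D)$ of a finite universe of patterns. A pattern $x$ has a real test statistic $f(x,D)$, whose large values are the interesting ones. Write
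$$M=|A(D)|,\qquad N_D(t)=|\{x\in A(D): f(x,D)\ge t\}|,\qquad H_m=\sum_{j=1}^m \frac1j .$$

**Definition 1 (Empirical $p$-values [12]).** Let $D_1,\dots,D_n$ be drawn from a null distribution $\Pi_0$, independently of each other and of $D$. Put $D_{n+1}=D$ and $M_i=|A(D_i)|$. A pattern with statistic $t$ has the $p$-values
$$p^{\rm sample}=\frac1{n+1}\sum_{i=1}^{n+1}\frac{N_{D_i}(t)}{M_i},\qquad p^{\rm pool}=\frac{\sum_{i=1}^{n+1}N_{D_i}(t)}{\sum_{i=1}^{n+1}M_i}.$$
For $n=\infty$ these are replaced by their limits, $E[N_{D_1}(t)/M_1]$ and $E[N_{D_1}(t)]/\mu$, where $\mu=EM_1$.

Like HPG, we take $n=\infty$ unless stated otherwise. Except in Example 3, we assume the complete null hypothesis $D\sim\Pi_0$. Every discovery is then false, so the family-wise error rate (FWER) and the FDR both equal the probability of making a discovery. We call this probability the *error*.

Let $p_1\le\dots\le p_M$ be the sorted $p$-values, and let $0<\alpha<1$. Holm's test compares $p_i$ with $\alpha/(M-i+1)$ for $i=1,2,\dots$, and rejects until a comparison fails. It makes a discovery exactly when $Mp_1\le\alpha$, and it rejects every pattern with $Mp_i\le\alpha$.

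A *step-up test* has critical values $0\le c_{m,1}\le\dots\le c_{m,m}\le1$ for each $m\geq1$. It makes a discovery exactly when $p_r\le c_{M,r}$ for some $r$. The BY test has $c_{m,r}=\alpha r/(mH_m)$.

**Definition 2 (minP-property [12]).** The minP-property holds if $\Pr(Mp_1\le t)\le t$ for all $t\in[0,1]$.

**Problem 1.** Given a test, find its *worst-case error*: the supremum of its error over all $(A,f,\Pi_0)$ with $M\le K$. Find also the supremum over the triples that have the minP-property.

## 3 Main contribution: Tight bounds on the error

We begin with a fixed algorithm and null distribution. The worst case over statistics depends only on the distribution of the output size.

**Theorem 1.** *Let $M\le K$ and $\pi_m=\Pr(M=m)$. Define $G_{K+1}=0$ and $G_m=\min\{\alpha/m,\;G_{m+1}+\pi_m/m\}$. For every statistic, the error of Holm's test with the two $p$-values is at most*
$$W^{\rm sample}=\sum_{m=1}^K G_m,\qquad W^{\rm pool}=\min\Big\{1,\ \min_{1\le l\le K}\Big(\Pr(M<l)+\frac{\alpha\mu}{l}\Big)\Big\},$$
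*respectively. If $\Pi_0$ has no atoms, each bound is attained by some statistic.*

**Corollary 1.**

*(a) The worst-case errors of Holm's test with sample-based and pool-based $p$-values are, respectively,*
$$\min\{1,\alpha H_K\}\qquad\text{and}\qquad\min\Big\{1,\frac{\alpha K}{1+\alpha(K-H_K)}\Big\}.$$
*These are also upper bounds for every finite $n$.*

*(b) Suppose that $\Pi_0$ has no atoms. For either $p$-value, the minP-property holds for all statistics if and only if $M$ is almost surely constant.*

Thus the sufficient condition of HPG is also necessary if the statistic is unrestricted. We next treat all step-up tests at once.

**Theorem 2.** *For a step-up test, let*
$$\gamma(w)=\max\{c_{m,r}: r\le m\le K,\ m/r\ge w\},\qquad \Gamma_K=\int_0^K\gamma(w)\,dw .$$

*(a) With sample-based $p$-values the worst-case error is $\min\{1,\Gamma_K\}$. This is also an upper bound for every finite $n$.*

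*(b) With pool-based $p$-values and no bound on $K$, the worst-case error is $1$ as soon as one critical value is positive. Under the minP-property it is still at least $\min\{1,mc_{m,r}\}$ for all $r\le m$.*

By part (b), the minP-property alone justifies no pool-based critical value above the Bonferroni value $\alpha/m$. By part (a), sample-based tests can be repaired.

**Corollary 2.** *Consider sample-based $p$-values with no bound on $K$.*

*(a) Let $c_1\ge c_2\ge\cdots$ lie in $[0,1]$. Rejecting the $p$-values that are at most $c_M$ has worst-case error at most $\alpha$ if and only if $\sum_m c_m\le\alpha$.*

*(b) For every $n$, the error is at most $\alpha$ for the step-up test with*
$$c_{m,r}=\frac{\alpha r}{2m\,(1+\ln(m/r))^2}.$$

The next result refutes the conjecture of HPG.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $K\ge3$ and $0<\alpha<1$, the worst-case error $W$ of the BY test under the minP-property satisfies*
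$$\min\{1,\alpha(\ln\ln K-C)\}\le W\le\alpha(\ln\ln K+C)\qquad\text{(sample-based)},$$
$$\frac1C\min\Big\{1,\frac{\alpha\sqrt K}{\ln K}\Big\}\le W\le C\,\frac{\alpha\sqrt K}{\ln K}\qquad\text{(pool-based)}.$$

Two patterns already suffice for a counterexample, as Example 1 will show.

The lower bounds so far use specially designed statistics or algorithms. Our last theorem uses the itemset algorithm and the column randomization from the experiments of HPG. An *itemset* is a set of columns of a 0–1 matrix. Its *support* is the number of rows in which all these columns are 1, and its *frequency* is the fraction of such rows.

**Theorem 4.** *Fix $\alpha$ and an integer $s\ge1$. Let $\Pi_0$ be uniform on the $d\times d$ 0–1 matrices with all column sums $d/2$. Let $A$ output the itemsets of size at least two and support at least $s$. As $d\to\infty$ through even values, the following hold uniformly in $n\in\{1,2,\dots,\infty\}$.*

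*(a) Let $f$ be the frequency. With probability at least $1-\frac1{n+1}-o(1)$, the pool-based Holm test declares all $\binom d2$ pairs of columns significant.*

*(b) Let $f(x,D)=|x|$ if $x$ is maximal in $A(D)$ under inclusion, and $f(x,D)=0$ otherwise. If $\alpha(n+1)>1$, the sample-based Holm test has error $1-o(1)$.*

Some condition on $n$ is needed in (b), since $Mp^{\rm sample}\ge1/(n+1)$ always holds.

## 4 Theory of testing a random number of patterns

### 4.1 What the empirical $p$-values guarantee

Let $V(u)$ be the number of output patterns with $p$-value at most $u$.

**Lemma 1.** *For $u\ge0$, sample-based $p$-values satisfy $E[V(u)/M]\le u$, and pool-based $p$-values satisfy $E[V(u)]\le u\mu$.*

**Proof.** Draw a dataset from $\Pi_0$, choose one of its output patterns uniformly, and let $Y$ be the statistic of that pattern. The sample-based $p$-value of a statistic $t$ is $F(t)=\Pr(Y\ge t)$. Hence $E[V(u)/M]=\Pr(F(Y)\le u)\le u$. For pool-based $p$-values, use the same argument with the dataset drawn with density $M/\mu$ relative to $\Pi_0$. ∎

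**Lemma 2.** *An error bound that holds for $n=\infty$ and all triples with $M\le K$ also holds for every finite $n$.*

**Proof.** Condition on the multiset $\{D_1,\dots,D_{n+1}\}$. By exchangeability, $D$ is a uniform draw from it. The finite-$n$ $p$-values are exactly the $n=\infty$ $p$-values for this uniform distribution. Apply the bound to that distribution and average. ∎

### 4.2 Holm's test without the minP-property

**Proof of Theorem 1.** Let $x_j\le\pi_j$ be the probability that $M=j$ and a discovery is made. On this event $V(\alpha/m)\ge1$ for all $m\le j$.

*Sample-based case.* Put $g_m=\sum_{j\ge m}x_j/j$. Lemma 1 gives $g_m\le\alpha/m$, and clearly $g_m\le g_{m+1}+\pi_m/m$. By downward induction, $g_m\le G_m$. The error is therefore
$$\sum_jx_j=\sum_mg_m\le W^{\rm sample}.$$

For attainment, note that $0\le m(G_m-G_{m+1})\le\pi_m$. Since $\Pi_0$ has no atoms, there are events $E_m\subseteq\{M=m\}$ with probabilities $m(G_m-G_{m+1})$. On $E_m$, give one output pattern the statistic $m$. Set all other statistics to zero. The selected pattern has $p$-value $G_m\le\alpha/m$, so it is rejected. The probabilities of the events sum to $\sum_mG_m$.

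*Pool-based case.* Lemma 1 gives $\sum_{j\ge l}x_j\le\alpha\mu/l$. Adding $\sum_{j<l}x_j\le\Pr(M<l)$ proves the bound.

For attainment, put $S_{K+1}=0$ and $S_m=\min\{\alpha\mu/m,\;S_{m+1}+\pi_m\}$. Repeat the construction with $\Pr(E_m)=S_m-S_{m+1}\in[0,\pi_m]$. The selected pattern has $p$-value $S_m/\mu\le\alpha/m$. The total probability is $S_1$, and unrolling the recursion gives $S_1=W^{\rm pool}$. ∎

**Proof of Corollary 1.** (a) For sample-based $p$-values, $G_m\le\alpha/m$ gives the upper bound.

For pool-based $p$-values, let $W$ be the error. Theorem 1 gives $W\le\alpha\mu$, and also $\Pr(M\ge l)\le1-W+\alpha\mu/l$ for every $l\le K$. Summing over $l$ gives
$$\mu\le K(1-W)+\alpha\mu H_K.$$
If $\alpha H_K<1$, it follows that $W(1-\alpha H_K)\le\alpha K(1-W)$, which is the claimed bound. If $\alpha H_K\ge1$, the claimed bound is $1$. Lemma 2 extends both upper bounds to finite $n$.

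For the lower bounds, note that every distribution of $M$ on $\{1,\dots,K\}$ can be realized on an atomless space. Put $a=\min\{\alpha,1/H_K\}$.

In the sample-based case, choose $\pi_K\ge a$ and $\pi_m\ge a/(m+1)$ for $m<K$. This is possible because these lower bounds sum to $aH_K\le1$. Downward induction gives $G_m\ge a/m$, so $W^{\rm sample}\ge aH_K$.

In the pool-based case, put $w=aK/(1+a(K-H_K))\le1$ and choose $\Pr(M\ge l)=1-w+w/l$ for $l\le K$. Then $\mu=K(1-w)+wH_K=w/a$. Hence $\Pr(M<l)+\alpha\mu/l\ge w$ for every $l$, and $W^{\rm pool}\ge w$.

(b) The minP-property says that the error of Holm's test is at most $\alpha$ for every $\alpha$. If $M$ is constant, both bounds of Theorem 1 equal $\alpha$.

Otherwise, let $k<k'$ be the two smallest sizes of positive probability. For small $\alpha$ we have $G_k=\alpha/k$ and $G_{k'}=\alpha/k'$. Since $G_m$ is nonincreasing, $W^{\rm sample}\ge\alpha(2-k/k')>\alpha$. For small $\alpha$ we also have $W^{\rm pool}=\alpha\mu/k>\alpha$. ∎

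### 4.3 Step-up tests

**Proof of Theorem 2.** (a) Suppose that $p_r\le c_{M,r}$. Then $V(\gamma(w))\ge r$ for all $0<w\le M/r$. Consequently,
$$\mathbf 1\{\text{discovery}\}\le\int_0^K\frac{V(\gamma(w))}{M}\,dw .$$
Taking expectations and using Lemma 1 gives the bound $\Gamma_K$. Lemma 2 extends it to finite $n$.

For the lower bound, assume $\Gamma_K>0$ and put $\theta=\min\{1,1/\Gamma_K\}$. List the distinct ratios $m/r$ with $r\le m\le K$ as $w_1>\dots>w_J$. Put $\gamma_j=\gamma(w_j)$, $\gamma_0=0$ and $w_{J+1}=0$. The sequence $\gamma_j$ is nondecreasing, and
$$\Gamma_K=\sum_j\gamma_j(w_j-w_{j+1})=\sum_jw_j(\gamma_j-\gamma_{j-1}).$$

Whenever $\gamma_j>\gamma_{j-1}$, we have $\gamma_j=c_{m_j,r_j}$ for a pair with $m_j/r_j=w_j$. For each such $j$, let the algorithm output $m_j$ patterns with probability $\theta w_j(\gamma_j-\gamma_{j-1})$. Give $r_j$ of them the statistic $J+1-j$, and the rest the statistic zero. With the remaining probability, output one pattern with statistic zero.

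In case $j$, the $r_j$ selected patterns have $p$-value
$$\sum_{i\le j}\theta(\gamma_i-\gamma_{i-1})=\theta\gamma_j\le c_{m_j,r_j}.$$
The error is therefore at least $\theta\Gamma_K=\min\{1,\Gamma_K\}$.

(b) Fix $m$, a number $0<c<c_{m,m}$, and $0<q<1$. With probability $q$, output $m$ patterns with statistic one. Otherwise output $K$ patterns, of which $\lfloor cK\rfloor$ have statistic one and the rest zero. As $K\to\infty$, the $p$-value of the statistic one tends to $c$. So the error is at least $q$ for large $K$. Letting $q\to1$ proves the first claim.

Suppose also that $q<mc$. For large $K$, the product $Mp_1$ exceeds $q$ in the first case and exceeds $1$ in the second. The minP-property then holds. Letting $c\to c_{m,m}$ and $q\to\min\{1,mc_{m,m}\}$ proves the second claim. ∎

**Proof of Corollary 2.** In (a), $\gamma(w)=c_{\lceil w\rceil}$, so $\Gamma_K=\sum_{m\le K}c_m$. In (b), $\gamma(w)\le\alpha/2$ on $(0,1]$, and $\gamma(w)\le\alpha/(2w(1+\ln w)^2)$ for $w>1$. Each range contributes at most $\alpha/2$ to $\Gamma_K$. ∎

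### 4.4 The Benjamini–Yekutieli conjecture

**Example 1.** Let $\alpha<3/4$, and use sample-based $p$-values with the following four outputs.

| Probability | Statistics | $p$-values | $Mp_1$ |
|---|---|---|---|
| $2\alpha/3$ | $3,\ 0$ | $\alpha/3,\ 1$ | $2\alpha/3$ |
| $\alpha/3$ | $1$ | $\alpha$ | $\alpha$ |
| $\alpha/3$ | $2,\ 2$ | $2\alpha/3,\ 2\alpha/3$ | $4\alpha/3$ |
| $1-4\alpha/3$ | $0$ | $1$ | $1$ |

The last column equals the cumulative sum of the first, so the minP-property holds. The BY critical values are $c_{1,1}=\alpha$, $c_{2,1}=\alpha/3$ and $c_{2,2}=2\alpha/3$. Each of the first three outputs gives a discovery, so the FDR is $4\alpha/3$. This equals $\Gamma_2$, and hence is the worst case for $K=2$.

For large $K$ we use groups of tied patterns. A group can trigger the step-up test while its common $p$-value stays large enough for the minP-property.

**Proof of Theorem 3.**

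*Sample-based upper bound.* We have $\gamma(w)\le\alpha$ for $w\le1$. Since $H_m\ge\ln m+\frac12$, we have $\gamma(w)\le\alpha/(w(\ln w+\frac12))$ for $w>1$. Theorem 2 gives $W\le\alpha(1+\ln(1+2\ln K))$.

*Sample-based lower bound.* Put $r_j=\lceil3H_j^2\rceil\le4H_j^2$ and $m_j=jr_j$. Using $\ln(2x)\le x$, we get
$$H_{m_j}\le H_j+\ln r_j\le H_j+2\ln(2H_j)\le3H_j. \tag{1}$$
Let $J$ be the largest index with $m_J\le K$, which exists because $m_1=3$. Define
$$v_j=\frac1{jH_{m_j}}\ \ (j\le J),\qquad v_{J+1}=0,\qquad S=\sum_{j\le J}v_j,\qquad a=\min\{\alpha,1/S\}.$$
The sequence $v_j$ is decreasing.

For $j\le J$, let case $j$ have probability $x_j=aj(v_j-v_{j+1})$. In this case output $m_j$ patterns, of which $r_j$ have statistic $j$ and the rest zero. The probabilities sum to $aS\le1$. With the remaining probability, output one pattern with statistic zero, so that $Mp_1=1$.

In case $j$, the selected patterns have $p$-value
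$$\sum_{i=j}^J\frac{x_i}{i}=av_j=\frac{ar_j}{m_jH_{m_j}}\le c_{m_j,r_j}.$$
The error is thus at least $aS=\min\{1,\alpha S\}$.

We check the minP-property. In case $j$, inequality (1) and $v_i\le1/i$ give
$$Mp_1=\frac{ar_j}{H_{m_j}}\ge aH_j\ge a\sum_{i\le j}v_i\ge\sum_{i\le j}x_i .$$
Given $t<1$, let $j$ be the largest case with $Mp_1\le t$, if there is one. Then $\Pr(Mp_1\le t)\le\sum_{i\le j}x_i\le t$.

It remains to estimate $S$. By (1),
$$v_j\ge\frac1{jH_j}-\frac{2\ln(2H_j)}{jH_j^2},$$
and the subtracted terms form a convergent series. Moreover, $1/(jH_j)\ge\ln(H_{j+1}/H_j)$. Hence $S\ge\ln H_{J+1}-O(1)$. Since $m_{J+1}>K$, inequality (1) gives $H_{J+1}\ge H_K/3$. Therefore $S\ge\ln\ln K-O(1)$.

*Pool-based upper bound.* Put $\rho=\sqrt K/H_K$ and $h=H_{\lceil\rho\rceil}$. The ratio $H_K/h$ is bounded. Suppose that $p_r\le c_{M,r}$.

If $r\le\rho H_M$, then $Mp_1\le\alpha\rho$. By the minP-property this has probability at most $\alpha\rho$.

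If $r>\rho H_M$, then $M\ge r>\rho$, so $H_M\ge h$. It follows that $p_r\le\alpha/h$ and $V(\alpha/h)>\rho h$. By Lemma 1 and Markov's inequality, this has probability at most $\alpha K/(\rho h^2)=\alpha\rho(H_K/h)^2$. Altogether, $W=O(\alpha\rho)$.

*Pool-based lower bound.* Put $m=\lceil\sqrt K\rceil$ and $q=\min\{\frac12,\alpha K/(2mH_m)\}$. With probability $q$, output $m$ patterns with statistic one. Otherwise output $K$ patterns with statistic zero. Then $K/2\le\mu\le K$.

In the first case all $p$-values equal $qm/\mu\le\alpha/H_m=c_{m,m}$. So the error is at least $q$, which has the required order. Also $Mp_1=qm^2/\mu\ge q$ in the first case and $Mp_1=K$ in the second, so the minP-property holds. ∎

### 4.5 Frequent itemsets of a random matrix

We use the setting of Theorem 4, with $d$ large. For a set $R$ of $s$ rows, let $X_R$ be the set of columns that are 1 throughout $R$. Put $L_R=|X_R|$ and $L=\max_RL_R$.

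The columns are independent, so $L_R$ is binomial with parameters $d$ and $q=\binom{d/2}{s}/\binom ds$, where $q\to2^{-s}$. In every matrix the average of the $L_R$ is $qd$, so $L\ge qd\ge3$. The output consists of the subsets of the sets $X_R$ that have at least two elements. Therefore
$$2^{L-1}\le M\le\sum_R2^{L_R}\le d^s2^L. \tag{2}$$

The next lemma shows that one set $X_R$ accounts for almost the entire output, and that its size is not concentrated. Say that $R$ *leads by* $z$ if $L_R\ge L_{R'}+z$ for all $R'\ne R$. Put $b=\lceil\ln^2d\rceil$.

**Lemma 3.** *With probability $1-o(1)$, some $R$ leads by $b/4$. Moreover,*
$$\eta:=\sup_{l\in\mathbb Z}\Pr(|L-l|\le b)=o(1).$$

**Proof.** By Hoeffding's inequality and a union bound, $|L-qd|\le d^{2/3}$ with probability $1-o(1)$. Fix $R$ and integers $l,t$ with $|l-qd|\le d^{2/3}$ and $b\le t\le d^{1/4}$. The estimates below are uniform in these choices.

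Draw $D$ conditionally on $L_R=l$. Choose $t$ columns outside $X_R$ uniformly. Redraw each of them independently from its null distribution, conditioned on being 1 throughout $R$. The new set $X_R$ is a uniform set of $l+t$ columns, and given this set the columns are independent with the appropriate conditional distributions. So the new matrix has the null distribution conditioned on $L_R=l+t$.

A redrawn column is 1 in a given row outside $R$ with probability $(d/2-s)/(d-s)\le\frac12$. Every $R'\ne R$ contains such a row. By Hoeffding's inequality, whatever the initial matrix, no other $L_{R'}$ grows by more than $3t/4$, except with probability at most $d^se^{-t/8}=o(1)$. Outside this exception, if $R$ attained the maximum before the change, it leads by $t/4$ afterwards.

Successive binomial probabilities in this range have ratio $1+O(d^{-1/3})$. Hence $\Pr(L_R=l+t)=(1+o(1))\Pr(L_R=l)$, and so
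$$\Pr(L_R=l+t,\ R\text{ leads by }t/4)\ge(1-o(1))\Pr(L_R=L=l).$$
For fixed $t$, the events on the left are disjoint as $(R,l)$ varies. Summing gives, uniformly over sets $I$ of integers,
$$\Pr(L-t\in I,\ \text{some }R\text{ leads by }t/4)\ge\Pr(L\in I)-o(1). \tag{3}$$

Taking $I=\mathbb Z$ and $t=b$ proves the first claim. For the second, let $I$ consist of $2b+1$ consecutive integers. Apply (3) with $t=j(2b+1)$ for $j=1,\dots,J$, where $J=\lfloor d^{1/4}/(2b+1)\rfloor\to\infty$. The translates $I+t$ are disjoint, so $\Pr(L\in I)\le1/J+o(1)$. ∎

**Proof of Theorem 4.** (a) Let $\bar M$ and $\bar N$ be the averages of $M_i$ and $N_{D_i}(1/5)$ over the $n+1$ datasets. For $n=\infty$, let them be the expectations.

The support of a pair is hypergeometric with mean $d/4$. By Hoeffding's inequality, all pairs have frequency at least $1/5$ with probability $1-o(1)$. They are then all output, with $p$-values at most $\bar N/\bar M$.

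A column is 1 on $j$ given rows with probability at most $2^{-j}$. So an itemset of size $k\ge10$ has frequency at least $1/5$ with probability at most $2^d2^{-kd/5}\le2^{-kd/10}$. Therefore
$$E\bar N\le d^9+\sum_{k\ge10}(d2^{-d/10})^k=O(d^9),$$
and $\bar N\le d^{10}$ with probability $1-o(1)$.

Put $B=d^{11}$. If also $M\le\bar M/B$, every pair satisfies $Mp^{\rm pool}\le1/d\le\alpha$ and is rejected. It therefore suffices to show that
$$\Pr(M>\bar M/B)\le\frac1{n+1}+o(1).$$
Since $E[M/\bar M]=1$, we have $\Pr(M>B\bar M)\le1/B$. It remains to bound the probability that $M$ lies in $[\bar M/B,\,B\bar M]$.

By (2), two matrices whose output sizes lie in this interval have values of $L$ that differ by at most $\log_2(2B^2d^s)\le b$. For $n=\infty$ the interval is deterministic, so the probability is at most $\eta$.

For finite $n$, let $Z$ count the datasets whose output sizes lie in the interval. The datasets are independent, so $E[Z(Z-1)]\le(n+1)^2\eta$. Since $Z\le1+\sqrt{Z(Z-1)}$, symmetry and Jensen's inequality give
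$$\Pr(\bar M/B\le M\le B\bar M)=\frac{EZ}{n+1}\le\frac1{n+1}+\sqrt\eta .$$
Lemma 3 completes the proof of (a).

(b) For an integer $l\ge1$, put $Y_l(D)=2^lN_D(l)/|A(D)|$. We first show that $\sup_lEY_l=o(1)$. Every maximal output itemset is one of the sets $X_R$. Hence $Y_l=0$ if $L<l$, and (2) gives $Y_l\le2d^s2^{l-L}$ in all cases.

Let $\mathcal G$ be the event that every $s$ rows have at least $0.9\cdot2^{-s}d$ common ones, and every $s+1$ rows have at most $0.6\cdot2^{-s}d$. By Hoeffding's inequality, $\Pr(\mathcal G^c)=e^{-\Omega(d)}$.

On $\mathcal G$, at least half of the subsets of each $X_R$ have size at least two and are supported by exactly the rows $R$. Indeed, there are at most $d+1+d\,2^{0.6\cdot2^{-s}d}$ other subsets. The subsets so counted are distinct for distinct $R$. Hence $M\ge N_D(l)2^{l-1}$ on $\mathcal G$, that is, $Y_l\le2$. Separating the cases $l\le L\le l+b$ and $L>l+b$, we obtain
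$$EY_l\le2\eta+2d^s\Pr(\mathcal G^c)+2d^s2^{-b}=o(1).$$

By Lemma 3 and (2), with probability $1-o(1)$ we have $N_D(L)=1$ and $M\le2^L(1+d^s2^{-b/4})\le2^{L+1}$. For finite $n$, the largest output itemset then satisfies
$$Mp^{\rm sample}\le\frac1{n+1}+\frac2{n+1}\sum_{i=1}^nY_L(D_i).$$
Here $L$ is computed from $D$ and is independent of $D_1,\dots,D_n$. The last term therefore has expectation $o(1)$, uniformly in $n$. For $n=\infty$, the corresponding bound is $Mp^{\rm sample}\le2\sup_lEY_l=o(1)$.

Finally, $\alpha-1/(n+1)$ is bounded away from zero over the integers $n$ with $\alpha(n+1)>1$. Markov's inequality proves the claim. ∎

Both failures also occur under swap randomization [9], which fixes the row sums as well. We show this for matrices with three rows and $n=\infty$.

**Example 2.** Let $\Pi_0$ be uniform on the $3\times(2d+2)$ matrices with the following margins. There are $d$ columns of sum one, $d$ columns of sum two and two full columns, and every row has sum $d+2$. Mine the itemsets of size at least two at support two.

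Let $u_i$ count the columns of sum two whose zero is in row $i$, and put $L=\max_iu_i\ge d/3$. Then $2^L\le M\le12\cdot2^L$. The row sums force exactly $u_i$ columns of sum one to have their 1 in row $i$. So the probability of $(u_1,u_2,u_3)$ is proportional to $\binom d{u_1,u_2,u_3}^2$.

Given $u_1+u_2=k\ge1$, the value $u_1=j$ has probability $\binom kj^2/\binom{2k}k\le2/\sqrt k$. If $u_1=l\ge d/3$, then $k\ge d/3$. By symmetry, $\Pr(L=l)\le11/\sqrt d$ for all $l$.

With the statistic of Theorem 4(b), at most three itemsets have a positive statistic. For every matrix, the largest itemset satisfies
$$Mp^{\rm sample}\le12\cdot2^L\sum_{l\ge L}\frac{11}{\sqrt d}\cdot\frac3{2^l}=\frac{792}{\sqrt d}.$$
The sample-based error is thus exactly one for large $d$.

With frequency as the statistic, the pair of full columns is the only output of frequency one, and its pool-based $p$-value is $1/\mu$. Markov's inequality gives $\Pr(M>\sqrt d\,\mu)\le d^{-1/2}$. The event $\alpha\mu<M\le\sqrt d\,\mu$ confines $L$ to $O(\ln d)$ values. So this pair is declared significant with probability $1-O(\ln d/\sqrt d)$, although its frequency is the same in every randomized matrix.

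## 5 Related work

### 5.1 Methods for a random number of hypotheses

The closest work is HPG [12], from which Definitions 1 and 2 and the conjecture are taken. Their example has two possible output sizes and exceeds the nominal level by a factor of about $1.07$. We replace it with exact worst-case values and with examples whose error tends to one. Hanhijärvi's thesis [11] continues this line of research. Our statements concern the 2009 paper only.

Ellis, Pecanka and Goeman [7] study selection by a fixed threshold, whereas we allow any algorithm. They keep the $p$-values below $\lambda$, divide them by $\lambda$, and correct for the number kept. For uniform null $p$-values this is a case of the pool-based method. They prove validity under independence, give asymptotic validity when the number kept is concentrated, and exhibit a counterexample with two hypotheses.

### 5.2 Methods for a fixed number of hypotheses

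For constant $M$, Lemma 1 says that the empirical $p$-values are valid on average, or *compound*. Armstrong [1] proves that BY controls the FDR for such $p$-values. Barber and Samworth [2] give upper and lower bounds for the Benjamini–Hochberg test in the same setting. Theorem 3 shows that Armstrong's guarantee does not extend to a random $M$, even with the minP-property added.

The proof of Theorem 2(a) builds on ideas from this setting. Its upper bound is an integration argument of the kind used by Blanchard and Roquain [5] and by Vovk, Wang and Wang [18]. Its lower bound is a staircase construction in the tradition of Hommel [14] and of Guo and Rao [10]. The new feature is that the steps may use different output sizes, and in Theorem 3 they must also respect the minP-property.

### 5.3 Methods for significant pattern mining

Dividing $\alpha$ among pattern lengths is a familiar sufficient correction [3, 19]. Corollary 2(a) concerns output sizes instead, and shows that summability is necessary as well.

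Methods that calibrate an extreme statistic directly, such as those in [16, 17, 20], do not multiply by the observed $M$. Our lower bounds do not apply to them.

Kirsch et al. [15] show that the number of frequent itemsets of a fixed size is approximately Poisson when the support threshold is high enough. Theorem 4 concerns low support and unrestricted size. Lemma 3 is related to the uniqueness of the maximum degree in a random graph [8] and to anti-concentration for maxima of sums [6], although its proof uses neither result.

## 6 Numerical illustration

The table evaluates Corollary 1(a) at $\alpha=0.05$. No simulation is involved.

| $K$ | 2 | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|---|
| Sample-based | 0.075 | 0.146 | 0.259 | 0.374 | 0.489 |
| Pool-based | 0.098 | 0.369 | 0.871 | 0.988 | 0.999 |

Our bounds also suggest why HPG observed no such errors on real data. Suppose that $m_-\le M\le m_+$ with probability $1-\delta$, for positive integers $m_-$ and $m_+$. In the sample-based part of the proof of Theorem 1,
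$$\sum_{j=m_-}^{m_+}x_j\le m_-g_{m_-}+\sum_{m=m_-+1}^{m_+}g_m\le\alpha\Big(1+\ln\frac{m_+}{m_-}\Big).$$
The sample-based error is at most this value plus $\delta$. The pool-based error is at most $\alpha\mu/m_-+\delta$.

If $M$ always stays within 25% of its mean, the errors are therefore at most $1.52\alpha$ and $1.34\alpha$, for every statistic. In the real-data randomizations reported by HPG, the standard deviation of $M$ is at most 7% of its mean.

## 7 Discussion and conclusions

Under the complete null hypothesis, the two empirical $p$-values behave very differently. Sample-based $p$-values admit corrections that are valid for every algorithm, and Theorem 2 characterizes them among step-up tests. Pool-based $p$-values admit no such test with a positive critical value unless the output size is bounded. Checking the minP-property does not make the BY test valid for either of them.

Our lower bounds also rule out strong control, which includes the complete null hypothesis as a special case. Our upper bounds give weak control only. Strong control needs further assumptions: the minP-property does not suffice for it, contrary to the statement of Theorem 1 in [12].

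**Example 3.** Always output $K\ge2$ patterns with independent statistics. Under $\Pi_0$, let the first statistic be uniform on $[1,2]$ and the others uniform on $[0,1]$. The output size is constant, so the minP-property holds. In the observed data, increase the last $K-1$ statistics by two. Their $p$-values become zero, and Holm's test compares the remaining $p$-value with $\alpha$. That $p$-value belongs to a true null hypothesis and is uniform on $[0,1/K]$. The FWER is $\min\{1,\alpha K\}$.

Theorem 4 is asymptotic and involves exponentially large outputs. Its sample-based part also relies on a statistic that ignores non-maximal itemsets. We do not know whether the sample-based error can tend to one under a margin-preserving null distribution when the statistic is frequency or lift.
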